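# Optimal Coarse Correlation with Many Players: Who Must Observe Whom?

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential games with perfect recall, an optimal normal-form coarse correlated equilibrium can be found in polynomial time when there are two players and no chance moves. With three players the problem is NP-hard. We ask what the players must know about one another for it to remain tractable. Call a game *single-blind* if, at every information set, the acting player knows the past information sets and actions of all players but at most one, and could infer those of the remaining player from that player's plan. We show that in single-blind games, with any number of players and with or without chance, optimal normal-form coarse, extensive-form coarse, and extensive-form correlated equilibria can be computed exactly in polynomial time. We then classify all patterns that assign one of these two guarantees, or neither, to each ordered pair of players. Every pattern either forces the game to be single-blind or makes the optimal welfare NP-hard to approximate within some constant. The hard cases include three-player games without chance in which every coalition can compute a joint best response in polynomial time.

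## 1 Introduction

A mediator who recommends strategies can lead self-interested players to outcomes that independent play cannot sustain (Aumann 1974; Moulin and Vial 1978). In sequential games, the resulting solution concept depends on when a player may walk away. In a *Normal-Form Coarse Correlated Equilibrium* (NFCCE), she decides once, before receiving any recommendation. In an *Extensive-Form Coarse Correlated Equilibrium* (EFCCE), she decides at each information set before seeing the recommended action (Farina, Bianchi, and Sandholm 2020). In an *Extensive-Form Correlated Equilibrium* (EFCE), she decides after seeing it (von Stengel and Forges 2008).

Celli, Coniglio, and Gatti (2019) show that a welfare-maximizing NFCCE can be computed in polynomial time in two-player games without chance. They also point out where their method stops: with a third player, its separation oracle needs a joint best response of two players, which is NP-hard to compute. Later work confirmed that the three-player problem is hard even to approximate (Celli et al. 2019), and that the general threshold problem is NP-complete for all three concepts (Cheval et al. 2025).

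Two lines of work go beyond two players without chance. Farina and Sandholm (2020) handle *triangle-free* games, a class of two-player games that includes those with public chance moves. Zhang et al. (2022) allow any number of players in timed games. Their bounds are exponential in the *information complexity*, the number of private states in a public state.

The two-player setting limits two things at once: the number of players, and the number of opponents about whom a player can be uncertain. This suggests two questions. Which of the two limits makes the problem easy? And when it is hard, are joint best responses the only obstacle?

### Original Contributions

We show that it is enough to limit the uncertainty. In a *single-blind* game, each information set leaves the sequence of at most one player undetermined, and that player's plan would determine it. The hidden player may change from one information set to the next. For these games, optimal NFCCEs, EFCCEs, and EFCEs can be computed in polynomial time, with the number of players part of the input (Theorem 4). The game need not be timed. Its information complexity is unbounded, as a single hidden move with many actions already shows. The advance concerns three or more players; for two players we claim no improvement over triangle-freeness.

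We then prove a dichotomy (Theorem 5). An *observation pattern* specifies, for each ordered pair of players, one of three levels of knowledge that the first is guaranteed to have about the second. For every pattern, with or without chance, either all its games are single-blind or the optimal welfare is NP-hard to approximate within some constant. For example, take three players and no chance. If the only permitted gaps are that 1 may miss the moves of 2, 2 those of 3, and 3 those of 1, the problem is polynomial. If one of these three relations is reversed, it is NP-hard.

Finally, we answer the second question in the negative. The problem is NP-hard on a class of three-player games without chance in which all joint best responses are easy (Corollary 8).

Classifying a problem by who observes whom has a precedent in distributed synthesis (Finkbeiner and Schewe 2005). We are not aware of such a classification for correlated equilibria.

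## 2 Preliminaries

### Game Representations

A game $\Gamma$ is played on a finite tree with nodes $X$ and leaves $L$. Each internal node belongs to chance or to a player in $N=\{1,\dots,n\}$. The nodes of player $i$ are partitioned into information sets $h\in H_i$, each with a set $\rho(h)$ of at least two actions. At a leaf $\ell$, player $i$ receives $U_i(\ell)$, and $\pi_c(\ell)$ is the product of the chance probabilities on the path to $\ell$. All numbers are rational.

A *plan* of player $i$ selects an action at each $h\in H_i$. We write $P$ for the set of profiles of plans and $p(h)$ for the action of $p\in P$ at $h$.

The *sequence* $q_i(x)$ lists the pairs $(h,a)$ of information sets and actions of player $i$ on the path to node $x$. All games have *perfect recall*: $q_i$ is constant on each $h\in H_i$, with value $q_i(h)$. Hence no information set occurs twice on a path, and two sequences that visit the same information set agree before it. The convex hull of the indicator vectors of the sets of sequences played by the plans of $i$ is the sequence-form polytope $\{r\ge 0:F_ir=f_i\}$, which has polynomial size (von Stengel 1996).

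A *trail* is a list $\theta$ of pairs $(h,a)$, possibly of different players, in which no information set is repeated. We write $\theta(h,a)$ for $\theta$ with $(h,a)$ appended, and
$$[\theta]=\{p\in P: p(h)=a \text{ for all } (h,a) \text{ in } \theta\}.$$
Two trails *clash* if they choose different actions at some information set. Thus $[\theta]$ and $[\theta']$ are disjoint exactly when the trails clash, and $[\theta']\subseteq[\theta]$ exactly when every pair of $\theta$ occurs in $\theta'$.

### Correlation in Extensive-Form Games

We use the standard description by triggers (Farina, Bianchi, and Sandholm 2020; Zhang et al. 2022). Let $L(h)$ be the set of leaves below $h$. A *trigger* of player $i$ is a pair $(\tau,Z)$ of a sequence and a set of leaves:

- for NFCCE, the pair $(\emptyset,L)$;
- for EFCCE, a pair $(q_i(h),L(h))$ with $h\in H_i$;
- for EFCE, a pair $(q_i(h)(h,a),L(h))$ with $h\in H_i$ and $a\in\rho(h)$.

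For a distribution $\sigma$ on $P$, let
$$\xi(\ell)=\sigma\Big(\bigcap_{k\in N}[q_k(\ell)]\Big),\qquad \xi_i(\tau,\ell)=\sigma\Big([\tau]\cap\bigcap_{k\ne i}[q_k(\ell)]\Big).$$
Then $\sigma$ is an equilibrium of a given kind if, for every player $i$ and every trigger $(\tau,Z)$ of that kind,
$$\max_r\sum_{\ell\in Z}\pi_c(\ell)U_i(\ell)\,\xi_i(\tau,\ell)\,r(q_i(\ell))\;\le\sum_{\substack{\ell\in Z\\ \tau\text{ prefix of }q_i(\ell)}}\pi_c(\ell)U_i(\ell)\,\xi(\ell).\tag{1}$$
Here $r$ ranges over the sequence-form polytope of $i$, with the additional constraint $r(q_i(h))=1$ for EFCCE and EFCE.

Every Nash equilibrium is an EFCE, every EFCE is an EFCCE, and every EFCCE is an NFCCE. An equilibrium is *optimal* if it maximizes a given rational linear function of the numbers $\xi(\ell)$, such as the social welfare.

### What a Player Knows

**Definition 1.** An information set $h$ *observes* player $k$ if $q_k$ is constant on $h$. It *decodes* $k$ if, for all $x,x'\in h$, the sequences $q_k(x)$ and $q_k(x')$ are equal or clash. A game is *single-blind* if every information set decodes all players and observes all but at most one.

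Decoding means that each plan of $k$ is consistent with at most one of the sequences of $k$ leading to $h$. Observing is stronger than seeing action labels, since a sequence also records the information sets at which the actions were taken. Poker, for instance, is not single-blind.

We will use the following fact.

> **(F)** If the last common ancestor of two distinct nodes $x,x'\in h$ belongs to player $k$, then $q_k(x)$ and $q_k(x')$ clash.

Suppose that all chance outcomes are public, so that such an ancestor is never a chance node. By (F), an information set that observes all players but one then automatically decodes the remaining one. The following games are therefore single-blind when chance is public or absent.

- *Two-player games.*
- *Pursuit games.* One player sees everything and moves in secret, leaving partial clues. Any number of other players, each with her own payoff, move openly and share the clues.
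- *Games with a one-turn lag.* The players take turns, each consisting of any number of moves. A player knows her own moves and the full history up to the start of the previous turn, and has arbitrary partial information about that turn.

## 3 Complexity of Optimal Equilibria in Single-Blind Games

We first reduce the problem to describing the probabilities of polynomially many trails. We then give a condition under which these probabilities have a small linear description, and show that single-blind games satisfy it.

### Problem Formulation

A *departure* of player $i$ at node $x$ is a sequence $\tau$ obtained by cutting $q_i(x)$ after one of its pairs $(g,b)$ and replacing $b$ with another action $a\in\rho(g)$. It records the first point at which a plan of $i$ disagrees with the path to $x$. Let $W(x)$ consist of a symbol $\bot$ and the departures of all players at $x$. Different departures correspond to different edges leaving the path, so $|W(x)|\le|X|$.

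Let $\theta(x,\bot)$ be the trail of all the players' moves on the path to $x$. For a departure $\tau$ as above, obtain $\theta(x,\tau)$ from it by replacing $(g,b)$ with $(g,a)$ and deleting all later moves of $i$. Then
$$[\theta(x,\bot)]=\bigcap_{k}[q_k(x)],\qquad[\theta(x,\tau)]=[\tau]\cap\bigcap_{k\ne i}[q_k(x)].$$
Put $T_\Gamma=\{\theta(\ell,w):\ell\in L,\ w\in W(\ell)\}$. These trails correspond to the trigger histories of Zhang et al. (2022), restricted to triggers that disagree with the path.

**Lemma 1.** *For each of the three concepts, the objective and the constraints (1) can be written as a linear objective and a polynomial-size linear system in the numbers $\sigma([\theta])$, $\theta\in T_\Gamma$, and auxiliary variables.*

**Proof.** We have $\xi(\ell)=\sigma([\theta(\ell,\bot)])$. Let $(\tau,Z)$ be a trigger of $i$ and let $\ell\in Z$. Then $\tau$ is either a departure at $\ell$ or a prefix of $q_i(\ell)$. In the first case, $\xi_i(\tau,\ell)=\sigma([\theta(\ell,\tau)])$. In the second, a plan that plays $\tau$ either plays all of $q_i(\ell)$ or has a unique first disagreement with it after $\tau$. Hence
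$$\xi_i(\tau,\ell)=\sigma([\theta(\ell,\bot)])+\sum_{\tau'}\sigma([\theta(\ell,\tau')]),$$
where $\tau'$ ranges over the departures of $i$ at $\ell$ that are longer than $\tau$.

The left side of (1) is a Linear Program (LP) over a fixed nonempty polytope, with objective coefficients linear in these numbers. By duality, (1) holds if and only if some dual feasible solution has value at most the right side. This is a linear system of polynomial size. □

### Efficient Algorithm

Let $T$ be a finite set of trails. A *query* of $T$ is a pair $(\theta,h)$ such that, for some action $a$, the trail $\theta(h,a)$ is a prefix of a member of $T$. For each $h$, let
$$\mathcal A_h=\{[\theta]:(\theta,h)\text{ is a query}\}.$$
These are the events under which the action at $h$ matters.

**Definition 2.** The set $T$ is *laminar* if the following conditions hold.

- **(L1)** For each $h$, any two members of $\mathcal A_h$ are disjoint or nested.
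- **(L2)** The queries have a total order in which $(\theta',h')$ precedes $(\theta,h)$ whenever
  - (a) $\theta'(h',a)$ is a prefix of $\theta$ for some $a$, or
  - (b) $h'=h$ and $[\theta']\subsetneq[\theta]$.

The game $\Gamma$ is *laminar* if $T_\Gamma$ is.

Both conditions can be tested in polynomial time, by pairwise comparisons and a topological sort. The special case in which distinct members of $\mathcal A_h$ are always disjoint corresponds to the A-loss recall of Kaneko and Kline (1995). We need nesting because one recommended action may serve both on the path of play and after an unnoticed deviation.

Introduce a variable $t(h,A,a)$ for each $h$, $A\in\mathcal A_h$, and $a\in\rho(h)$. Set $y(\emptyset)=1$ and, for each query $(\theta,h)$ and each $a\in\rho(h)$, set
$$y(\theta(h,a))=\sum_{B\in\mathcal A_h:\ B\subseteq[\theta]}t(h,B,a).\tag{2}$$
This defines $y$ on every prefix of a member of $T$. Our system is
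$$t\ge0,\qquad\sum_{a\in\rho(h)}y(\theta(h,a))=y(\theta)\quad\text{for every query }(\theta,h).\tag{3}$$

**Lemma 2.** *Let $T$ be laminar. The vectors $(y(\theta))_{\theta\in T}$ given by the solutions of (3) are exactly the vectors $(\sigma([\theta]))_{\theta\in T}$ given by the distributions $\sigma$ on $P$. From a rational solution, a corresponding $\sigma$ can be listed in polynomial time.*

The proof splits probability mass step by step, in the spirit of the two-player constructions of von Stengel and Forges (2008) and Farina et al. (2019).

**Proof.** Assume that there is at least one query, as otherwise the claim is trivial. For $A\in\mathcal A_h$, define the *cell*
$$C(h,A)=A\setminus\bigcup\{B\in\mathcal A_h:B\subsetneq A\}.$$
By (L1), the cells at $h$ are pairwise disjoint, and $A$ is the union of the cells $C(h,B)$ with $B\subseteq A$. Given $\sigma$, put
$$t(h,A,a)=\sigma\big(\{p\in C(h,A):p(h)=a\}\big).\tag{4}$$
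Then $y(\theta)=\sigma([\theta])$ wherever $y$ is defined, so (3) holds.

Conversely, let $t$ solve (3), and let $\bar t(h,A)=\sum_a t(h,A,a)$. Let $\lambda(h,A,\cdot)$ be the distribution $t(h,A,\cdot)/\bar t(h,A)$, or the uniform distribution if $\bar t(h,A)=0$.

We generate a random profile $p$ by scanning the queries in the order of (L2). A query $(\theta,h)$ *fires* if $h$ has no action yet and every information set in $\theta$ has already received the action that $\theta$ specifies. When it fires, we draw $p(h)$ from $\lambda(h,[\theta],\cdot)$ with fresh randomness. After the scan, unassigned information sets receive a fixed default action. Let $\sigma$ be the distribution of $p$.

*Step 1: which queries fire.* Let $(\theta,h)$ be a query such that the final profile $p$ lies in $[\theta]$. We claim that all pairs of $\theta$ are assigned before this query is scanned, so that $h$ has an action immediately afterwards. We argue by induction along the order. Each pair $(h',a)$ of $\theta$, preceded in $\theta$ by the prefix $\theta'$, gives a query $(\theta',h')$ with $p\in[\theta']$. That query is earlier by (a), so $h'$ already has an action. The action is $a$, because actions never change.

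Consequently, the query that fires at $h$ is the first one whose set contains $p$, and none fires if there is no such query. By (b), its set is minimal among the members of $\mathcal A_h$ containing $p$. Thus $p\in C(h,A)$ if and only if some query $(\theta,h)$ with $[\theta]=A$ fires. Whether a query fires depends only on earlier draws, so
$$\sigma\big(\{p\in C(h,A):p(h)=a\}\big)=\sigma(C(h,A))\,\lambda(h,A,a).\tag{5}$$

*Step 2: the probabilities are correct.* We prove by induction along the order that every query $(\theta,h)$, with $A=[\theta]$, satisfies
$$\sigma(C(h,A))=\bar t(h,A)\quad\text{and}\quad\sigma([\theta(h,a)])=y(\theta(h,a))\text{ for all }a.$$
We have $\sigma(A)=y(\theta)$, either because $\theta$ is empty or by the hypothesis for the query that gives the last pair of $\theta$. By (2) and (3),
$$\sum_{B\subseteq A}\sigma(C(h,B))=\sigma(A)=y(\theta)=\sum_{B\subseteq A}\bar t(h,B).$$
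By (b) and the hypothesis, the terms with $B\subsetneq A$ agree on the two sides. So the terms with $B=A$ agree too. Summing (5) over $B\subseteq A$ now gives
$$\sigma([\theta(h,a)])=\sum_{B\subseteq A}t(h,B,a)=y(\theta(h,a)).$$
This completes the induction. It also shows that $t$ and $\sigma$ satisfy (4), so every solution of (3) lies in the unit cube.

*Step 3: an explicit distribution.* Run the scan deterministically, always choosing the first action of positive probability. This yields a profile $p$ with $\sigma(p)>0$. Let $t^p$ be the 0/1 solution that (4) assigns to the point mass at $p$. By (4), its support is contained in that of $t$.

Let $\mu\in(0,1]$ be the least entry of $t$ on the support of $t^p$. If $\mu=1$, then $t^p+\beta(t-t^p)$ solves (3) for every $\beta\ge0$, and boundedness gives $t=t^p$. Otherwise $t=\mu t^p+(1-\mu)t'$, where $t'$ is a solution with smaller support, and we continue with $t'$. This produces at most one profile per variable. Since $p$ depends only on the support of $t$, the residuals need not be normalized. Only subtractions are then performed, and all numbers keep polynomial length. □

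**Lemma 3.** *Every single-blind game is laminar.*

**Proof.** By construction, the queries of $T_\Gamma$ at $h\in H_j$ are the pairs $(\theta(x,w),h)$, where $x\in h$ and $w\in W(x)$ is either $\bot$ or a departure of a player other than $j$. Call $(x,w)$ a *representation* of the query, and write $A(x,w)=[\theta(x,w)]$.

Fix $h\in H_j$. Let $m$ be the player whom $h$ does not observe, or $m=j$ if there is none. For $k\ne m$, let $q_k$ be the sequence common to all nodes of $h$.

*Departures of observed players.* Let $w$ be a departure of a player $i\ne m$. We compare $A(x,w)$ with the set of another representation $(x',w')$ at $h$.

- If $w'$ is not a departure of $i$, then $A(x',w')\subseteq[q_i]$. Since $w$ clashes with $q_i$, the two sets are disjoint.
- If $w'\ne w$ is a departure of $i$, both depart from the same sequence $q_i$. They clash at the last information set of the shorter one, or at their common last one. The sets are again disjoint.
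- If $w'=w$, the two intersections differ only in the factors $[q_m(x)]$ and $[q_m(x')]$. They are equal or disjoint because $h$ decodes $m$.

So $A(x,w)$ is disjoint from every other member of $\mathcal A_h$.

*The remaining queries.* Let $w$ be $\bot$ or a departure of $m$. Then
$$A(x,w)=[s]\cap\bigcap_{k\ne m}[q_k],$$
where $s=q_m(x)$ if $w=\bot$ and $s=w$ otherwise. In both cases, $s$ visits an initial segment of the information sets of $q_m(x)$, and every proper prefix of $s$ is a proper prefix of $q_m(x)$.

Take a second such representation $(x',w')$, with sequence $s'$. We claim that $s$ and $s'$ clash or one is a prefix of the other. Otherwise, after their longest common prefix $z$, they continue at two different information sets. Then $q_m(x)$ and $q_m(x')$ also begin with $z$ and continue at these two information sets. By perfect recall they share no information set after $z$. They are therefore distinct and do not clash, although $h$ decodes $m$. This proves the claim, and (L1) follows.

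*The order.* Suppose that $A(x',w')\subsetneq A(x,w)$ for two representations at $h$. By the above, both are of the second kind and $s$ is a proper prefix of $s'$. If $w=\bot$, then $q_m(x)$ is a proper prefix of $q_m(x')$, which contradicts decoding. So $w$ is a departure, and $w'$ is either $\bot$ or a longer departure.

Define $\operatorname{rank}(\bot)=0$ and $\operatorname{rank}(\tau)=|X|-|\tau|>0$ for a departure $\tau$ of length $|\tau|$. We have shown that, at every information set,
$$A(x',w')\subsetneq A(x,w)\ \Longrightarrow\ \operatorname{rank}(w')<\operatorname{rank}(w).\tag{6}$$
Let the rank of a query be the least rank of $w$ over its representations. Order the queries by rank, then by the length of their trails, then arbitrarily.

Requirement (b) follows from (6). For (a), let $(x,w)$ be a representation of $(\theta,h)$ of least rank, and let $\theta'(h',a)$ be a prefix of $\theta$. Then $(\theta',h')$ is represented by $(u,\bot)$ or $(u,w)$, where $u$ is the ancestor of $x$ in $h'$. Its rank is no larger and its trail is shorter, so it comes first. □

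We can now state the main positive result.

**Theorem 4.** *In a laminar game, and in particular in a single-blind game, an optimal NFCCE, EFCCE, or EFCE can be computed exactly in time polynomial in the size of the game. The number of players is part of the input, and chance moves are allowed. The equilibrium is returned as a distribution on at most $|X|^2$ profiles.*

**Proof.** For $T_\Gamma$, system (3) has at most $|X|^2$ equations and at most $|X|^2$ variables, because $|W(x)|\le|X|$ and the tree has fewer than $|X|$ edges. Substitute $y(\theta)$ for $\sigma([\theta])$ in the objective and constraints of Lemma 1, and add (3). By Lemma 2, this polynomial-size LP optimizes over exactly the equilibria of the chosen kind. It is feasible because a Nash equilibrium exists, and its objective is bounded. We solve it and apply Step 3 of Lemma 2. Single-blind games are covered by Lemma 3. □

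## 4 A Dichotomy for Observation Patterns

We now show that, among classes defined by the pairwise guarantees of Definition 1, Theorem 4 covers every tractable case unless P = NP.

**Definition 3.** An *observation pattern* assigns a value $\Lambda(k,j)\in\{0,1,2\}$ to each ordered pair of distinct players. A game *obeys* $\Lambda$ if every information set of $k$ observes $j$ when $\Lambda(k,j)=0$, and decodes $j$ when $\Lambda(k,j)=1$. The value 2 imposes no requirement.

A pattern only gives lower bounds on knowledge, and it does not require every player to move. Consider three conditions, in which $i,j,k$ denote distinct players:

- **(H1)** $\Lambda(k,j)=2$ for some $j,k$.
- **(H2)** $\Lambda(k,j)=2$ and $\Lambda(k,i)\ge1$ for some $i,j,k$.
- **(H3)** $\Lambda(k,j)\ge1$, $\Lambda(k,i)\ge1$, and $\Lambda(i,j)\ge1$ for some $i,j,k$.

Call a class of games *hard* if, for its games with payoffs in $[0,1]$, it is NP-hard to distinguish between the following two cases:

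- some pure Nash equilibrium has social welfare 1;
- every NFCCE has social welfare at most $55/56$.

This gap applies to all three concepts, since each contains the Nash equilibria and is contained in the NFCCEs.

**Theorem 5.** *Fix a pattern $\Lambda$.*

1. *The class of all games obeying $\Lambda$ is hard if (H1) or (H3) holds.*
2. *The class of games without chance obeying $\Lambda$ is hard if (H2) or (H3) holds.*

*In each part, if neither condition holds, every game in the class is single-blind, and optimal NFCCEs, EFCCEs, and EFCEs can be computed in polynomial time.*

The theorem follows from Theorem 4 and the next two lemmas.

### Tractable Patterns

**Lemma 6.** *Let $\Gamma$ obey a pattern for which (H3) fails. Suppose that (H1) fails, or that $\Gamma$ has no chance moves and (H2) fails. Then $\Gamma$ is single-blind.*

**Proof.** Fix $h\in H_k$. We first show that $h$ decodes every player. This is immediate if (H1) fails. In the other case, suppose $\Lambda(k,j)=2$. Since (H2) fails, $h$ observes every player other than $j$. By (F) and the absence of chance, the last common ancestor of any two distinct nodes of $h$ belongs to $j$. So $h$ decodes $j$.

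Next, suppose that two nodes $x,x'\in h$ differ in the sequences of two players $i$ and $j$. Then $\Lambda(k,i),\Lambda(k,j)\ge1$, and the failure of (H3) gives $\Lambda(i,j)=\Lambda(j,i)=0$. By decoding, the paths to $x$ and $x'$ take different actions at some $g\in H_i$, and also at some $g'\in H_j$. By symmetry, assume that $g$ comes first on the path to $x$, and let $a$ be the action taken there. The sequence of $i$ at the node of $g'$ on this path contains $(g,a)$. Since $g'$ observes $i$, so does the sequence of $i$ at the node of $g'$ on the path to $x'$. Both paths then take $a$ at $g$, a contradiction.

Thus any two nodes of $h$ differ in the sequence of at most one player. Suppose that $x,x'\in h$ differ for $i$, and that $h$ also fails to observe some $j\ne i$. Choose $x''\in h$ with $q_j(x'')\ne q_j(x)=q_j(x')$. Then $q_i(x'')$ must equal both $q_i(x)$ and $q_i(x')$, which is impossible. □

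### Negative Results

We use the following consequence of Håstad (2001). Given a CNF formula with exactly three distinct variables per clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma=1/9$ of the clauses. We call the latter *far*.

The first two constructions below adapt the reduction of von Stengel and Forges (2008). Without restrictions on information, Celli et al. (2019) prove stronger inapproximability bounds. The third construction uses a different source of hardness: the same recommendations must deter two different deviators.

**Lemma 7.** *Under (H1), the class of games obeying $\Lambda$ is hard. Under (H2) or (H3), the class of games without chance obeying $\Lambda$ is hard. Under (H3), this remains true if every information set is required to decode every player.*

**Proof.** Players who are not mentioned never move, and payoffs that are not mentioned are 0.

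*Case (H1).* Chance draws a clause $C$ uniformly. Player $j$ sees $C$ and picks one of its variables $v$. Player $k$ sees only $v$ and picks a truth value. She receives 1 if this value satisfies the literal of $v$ in $C$.

The information sets of $j$ are singletons, and those of $k$ observe everyone but $j$. So the game obeys $\Lambda$. A plan of $k$ is an assignment. A satisfying assignment, with $j$ picking the variable of a true literal in each clause, is a Nash equilibrium of welfare 1. If the formula is far, every profile has welfare at most $1-\gamma=8/9$.

*Case (H2).* Replace chance with player $i$, who picks either a clause or the action *stay*. Staying ends the game and pays 1 to $k$. After a clause, $j$ and $k$ move as before. The only nonzero payoff in that part of the game is $1/2$ to $i$ when the literal is falsified.

Only $k$ has information sets that are not singletons. The nodes in one of them follow different actions of $i$ at the root, so it decodes $i$, and the game obeys $\Lambda$.

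If the formula is satisfiable, staying together with the plans above is a Nash equilibrium of welfare 1. Suppose it is far, and let $\eta$ be the probability that $i$ stays in an NFCCE. Her equilibrium payoff is at most $(1-\eta)/2$. Deviating to a uniformly random clause pays her at least $\gamma/2$ against any plans of $j$ and $k$. Hence $1-\eta\ge\gamma$, and the welfare is at most $\eta+(1-\eta)/2\le17/18$.

*Case (H3).* An *occurrence* is a pair $e=(C,v)$ of a clause and one of its variables. Player $k$ has one information set $h_e$ for each occurrence, at which she picks a truth value.

First, $j$ picks *stay* or an occurrence. Then $i$, without seeing this move, picks *stay* or a clause. There are four continuations.

1. If both stay, the game ends and $k$ receives 1.
2. If neither stays, the game ends.
3. If $j$ stays and $i$ picks $C$, then $j$ sees $C$ and picks a variable $u$ of $C$. Without seeing $u$, player $i$ picks a variable $v$ of $C$. Then $k$ picks a value $b$ at $h_{(C,v)}$. Player $i$ receives $1/2$ if $v=u$ and $b$ falsifies the literal of $v$ in $C$.
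4. If $i$ stays and $j$ picked $(C,v)$, then $i$ learns only $v$ and picks a value $b'$ at an information set $g_v$. Then $k$ picks a value $b$ at $h_{(C,v)}$. Player $j$ receives $1/2$ if $b\ne b'$.

The game has perfect recall and polynomial size. The information sets of $j$ are singletons. Those of $i$ observe everyone but $j$, and they decode $j$ by (F).

Each $h_e$ has five nodes. The three from continuation 3 have equal sequences of $i$ and pairwise clashing sequences of $j$. The two from continuation 4 have equal sequences of $j$ and clashing sequences of $i$. For one node from each group, the sequences of both $i$ and $j$ clash at their first moves. Thus every information set decodes every player, and the game obeys $\Lambda$.

Let $\alpha$ satisfy the formula. Let $i$ and $j$ stay, let $j$ pick the variable of a true literal in each clause, and let $i$ and $k$ answer according to $\alpha$. No unilateral deviation gives $i$ or $j$ a positive payoff, and $k$ has her maximum payoff. This is a Nash equilibrium of welfare 1.

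Now let the formula be far. Let $\sigma$ be an NFCCE, and let $\eta$ be the probability that both $i$ and $j$ stay. With each occurrence $e=(C,v)$ we associate two separate unilateral deviations: $i$ picks $C$ and then $v$, or $j$ picks $e$.

Fix a profile $p$ in which both stay, and define an assignment by $\alpha(v)=p(g_v)$. Let $C$ be a clause violated by $\alpha$, let $u$ be the variable that $j$ picks in $C$ under $p$, and let $e=(C,u)$. If $p(h_e)=\alpha(u)$, the deviation of $i$ associated with $e$ pays her $1/2$. Otherwise, the deviation of $j$ associated with $e$ pays him $1/2$. So, for at least a fraction $\gamma/3$ of the occurrences, the two deviation payoffs against $p$ sum to at least $1/2$.

Against all other profiles, the deviation payoffs are nonnegative. The equilibrium payoffs of $i$ and $j$ sum to at most $(1-\eta)/2$. Adding their incentive constraints and averaging over $e$ gives
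$$\frac{1-\eta}{2}\ge\frac{\eta\gamma}{6}.$$
Hence $1-\eta\ge\gamma/(3+\gamma)=1/28$, and the welfare is at most $1-(1-\eta)/2\le55/56$. □

The last construction separates optimal correlation from joint best responses. Given a coalition $S\subseteq N$ and rational weights $\omega(\ell)$, the *joint best-response problem* asks for plans of the members of $S$ that maximize
$$\sum_{\ell\in L}\omega(\ell)\,\mathbf 1\Big[p\in\bigcap_{k\in S}[q_k(\ell)]\Big].$$
The weights can encode any payoff, the chance probabilities, and any fixed strategy of the other players.

**Corollary 8.** *Consider the games in which every information set decodes every player. In this class, the joint best-response problem can be solved in polynomial time for every coalition. Nevertheless, the class is hard, even with three players and no chance moves.*

**Proof.** Let $T$ contain, for each leaf, the trail of the moves made by $S$ on the path to it. The members of $\mathcal A_h$, for $h$ belonging to a member of $S$, are the sets $\bigcap_{k\in S}[q_k(x)]$ with $x\in h$. By decoding, any two of these are equal or disjoint. So (L1) holds, and ordering the queries by length gives (L2).

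By Lemma 2, we can maximize the expected value of the objective by linear programming and list an optimal distribution. Any profile in its support is a joint best response. Hardness is the last statement of Lemma 7. □

## 5 Discussion

We have shown that the tractability of optimal coarse correlation extends from two-player games without chance to single-blind games with any number of players. Among classes defined by observation patterns, this is the exact boundary unless P = NP, and it is the same for NFCCE, EFCCE, and EFCE. Beyond it, the problem can be hard even when every joint best response is easy.

The dichotomy classifies patterns, and a hard pattern can still contain tractable families of games. Triangle-free games that are not single-blind are an example. Lemma 2 does not require a trail to list its moves in the order of play, so other orders may yield a multi-player version of triangle-freeness. It also remains to compare system (3) experimentally with the correlation DAG of Zhang et al. (2022).
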